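# Exact Byzantine-Resilient Output Optimization Under Bounded Detection Errors: A Necessary and Sufficient Graph Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan et al. obtain exact output optimization for heterogeneous linear agents provided that every Byzantine agent is eventually isolated by all of its normal neighbors. This paper allows the local detectors to keep making mistakes. From some unknown time on, each normal agent may miss $s$ attackers, each attacker may send identical data to $m$ normal agents that miss it, and each normal agent may raise and suffer $a$ false alarms. We prove that exact optimization can be guaranteed on a normal subgraph, directed or undirected, if and only if it has no cut that these errors can account for. The setting is synchronous, with known $s,m,a$, authenticated neighbor identifiers, stabilizable agents, and smooth strongly convex costs. One protocol handles all such subgraphs without knowing the topology or the number of attackers. It identifies the normal agents in finite time and converges exponentially with any prescribed minimal transmission interval. For $r$-local attacks on undirected graphs, robustness $r+a+\max\{s,m\}+1$ suffices; the earlier hypotheses are the case $s=m=a=0$. Identification may take exponential time. We give a polynomial version under a common-neighbor condition and show that no polynomial protocol covers all cases unless $\mathrm{NP}=\mathrm{RP}$.

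**Index Terms:** Distributed optimization, Byzantine attacks, imperfect detection, heterogeneous multiagent systems, matching cuts.

## I. Introduction

In distributed output optimization, the members of a multiagent system (MAS) must steer their outputs to the minimizer of a sum of local costs. A Byzantine agent can disrupt this task by contributing a false cost and by corrupting the information it relays. Reaching the exact minimizer of the normal agents' costs requires removing both effects.

Detection and isolation remove them when every attacker is caught on every link. An attacker that understands the detector, however, may remain unnoticed by some neighbors indefinitely. This paper determines how many such errors a network can correct.

### A. Related Works and Motivations

Filtering methods on robust graphs [2] need no detector, but in general they only approximate the optimum [3]. Exactness against unrestricted attackers requires redundancy among the costs [4].

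Detection-based methods avoid redundancy. Yan et al. [1, Theorems 1 and 2] treat heterogeneous MASs (HMASs) on undirected $(r+1)$-robust graphs, which they call $(r+1)$-connected. They state asymptotic convergence with a positive minimal event-triggered interval (MEI), assuming that all attackers are isolated by their normal neighbors in finite time. Dayı et al. [5] obtain geometric convergence on directed graphs from stochastic trust observations, which eventually classify every link correctly. Zhang et al. [6] tolerate some false alarms, but require all Byzantine neighbors to be detected with high probability. None of these results covers attackers that are missed forever on some links.

Other work lets agents check one another. Yuan and Ishii [7] use two-hop information against attackers that broadcast. Mallmann-Trenn, Cavorsi, and Gil [8] correct independent observation errors by voting among common neighbors, and our Algorithm 2 is a worst-case version of that idea. Fault diagnosis [9] and corruption detection [10] infer the faulty set from correct tests by the normal nodes. Testing candidate fault sets in a known network appears in [11]. Separating attackers from a well-connected normal region by a sparse cut is the idea behind Sybil defenses such as [12], which limit the number of false identities admitted.

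To our knowledge, no earlier result gives a necessary and sufficient condition for exact optimization with persistent, adversarially placed detection errors and corrupt relays.

### B. Contributions and Organization

Under the communication model and assumptions of Section II, the contributions are as follows.

- We characterize the normal subgraphs on which exact optimization is possible with error bounds $(s,m,a)$. A single protocol succeeds on all of them, exponentially and with any prescribed MEI (Theorems 1 and 2). On every other subgraph, no protocol can guarantee success, even if it is randomized and knows the network (Theorem 3).
- For $r$-local attacks on undirected graphs, robustness $r+a+\max\{s,m\}+1$ suffices. This is optimal when $1\le m\le s$ and $s+a\le r$ (Corollary 1). On $(2r+1)$-robust graphs, no local detector is needed against attackers that never send one identical stream to more than $r$ normal neighbors (Corollary 2).
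- Identification takes polynomial time under a common-neighbor condition, which reduces to strong connectivity for perfect detectors (Theorem 4). Polynomial time under the exact condition would imply $\mathrm{NP}=\mathrm{RP}$ (Theorem 5).

Our protocol differs from that of [1]. It uses a common clock, relays gradient data over several hops, and stores past packets for exact comparison.

Section II sets up the problem. Sections III and IV describe the optimization and isolation algorithms, and Section V analyzes them. Section VI gives an example, Section VII concludes, and Section VIII contains the deferred proofs.

**Notations:** $\|\cdot\|$ is the Euclidean norm, and $\operatorname{im}M$ is the column space of $M$. The subgraph of $\mathcal G$ induced by $\mathcal S$ is $\mathcal G[\mathcal S]$. For an undirected graph, $\lambda_2$ is the second smallest eigenvalue of its unweighted Laplacian.

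## II. Preliminaries

### A. Graph Theory and Supporting Lemmas

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph without loops, whose $N$ vertices are positive integer identifiers. An arc $(j,i)$, with tail $j$ and head $i$, lets $j$ send to $i$. The in-neighbors of $i$ form the set $\mathcal N_i$. An undirected edge is a pair of opposite arcs.

An undirected graph is *$\kappa$-robust* [2] if, of any two disjoint nonempty vertex sets, at least one contains a vertex with at least $\kappa$ neighbors outside that set.

**Lemma 1.** If $f$ is $\mu$-strongly convex with $\ell$-Lipschitz gradient, then $z\mapsto z-\nabla f(z)/\ell$ is $(1-\mu/\ell)$-Lipschitz.

*Proof:* The map is the gradient of $\varphi=\frac12\|\cdot\|^2-f/\ell$. Both $\varphi$ and $\frac12(1-\mu/\ell)\|\cdot\|^2-\varphi$ are convex, which gives the bound by [13, Theorem 2.1.5]. ∎

**Lemma 2** (Valiant and Vazirani [14])**.** If a polynomial-time algorithm distinguishes unsatisfiable Boolean formulas from those with exactly one satisfying assignment, then $\mathrm{NP}=\mathrm{RP}$.

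### B. Attack Model

The agents are partitioned into a nonempty normal set $\mathcal H$ and a Byzantine set $\mathcal B$. Write $h=|\mathcal H|$. Attackers know the protocol and all current states, may collude, and may send arbitrary data. The attack is *$r$-local* if $|\mathcal N_i\cap\mathcal B|\le r$ for every $i\in\mathcal H$. This includes the case $|\mathcal B|\le r$.

Fix any $\tau>0$. Slot $k=0,1,\dots$ begins at time $k\tau$. In each slot, a normal agent sends the same packet, possibly empty, to all its out-neighbors. A packet is a real vector of fixed length and arrives unaltered within the slot.

Each agent knows its own identifier, those of its in-neighbors, and which in-neighbor sent each packet. It reads at most one packet per in-neighbor per slot and treats an ill-formed packet as empty.

The *record* $R_{ij}(k)$ is the sequence of packets that $i$ has read from $j$ in slots $0,\dots,k$. For normal $j$, let $R_{jj}(k)$ be the sequence it has sent. Then

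$$R_{ij}(k)=R_{jj}(k)\qquad\text{for } i,j\in\mathcal H,\ j\in\mathcal N_i. \tag{1}$$

A local detector gives each normal agent a set $\mathcal F_i(k)\subseteq\mathcal N_i$ of *flagged* neighbors. It may use thresholds as in [1], trust observations as in [5], or flag nobody.

**Definition 1** (Exposed run)**.** Let $s,m,a$ be nonnegative integers. A run is *$(s,m,a)$-exposed* if there is a slot $k_0$ such that the following hold for all $k\ge k_0$.

- **(E1)** Each normal agent has at most $s$ unflagged Byzantine in-neighbors.
- **(E2)** For each $j\in\mathcal B$ and each sequence $R$, at most $m$ normal agents $i$ satisfy both $j\in\mathcal N_i\setminus\mathcal F_i(k)$ and $R_{ij}(k)=R$.
- **(E3)** Each normal agent flags at most $a$ normal agents and is flagged by at most $a$ normal agents.

The agents know $s,m,a$, but not $k_0$. The flags need not converge, and the attackers may choose where the errors fall. Eventual isolation of all attackers with the normal links intact, as used in [1], is the case $s=m=a=0$.

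### C. Problem Formulation

Each normal agent has dynamics

$$\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i\in\mathbb R^q, \tag{2}$$

and a cost $f_i:\mathbb R^q\to\mathbb R$.

**Assumption 1.** The pair $(A_i,B_i)$ is stabilizable, and agent $i$ measures $x_i$.

**Assumption 2.** The cost $f_i$ is $\mu_i$-strongly convex with $\ell_i$-Lipschitz gradient, where $\mu_i>0$. Agent $i$ knows $\ell_i$.

The Lipschitz condition in [1] is written for $f_i$, but its proof applies it to $\nabla f_i$, as we do here.

The steady-state outputs of agent $i$ form the subspace $\mathbb S_i=\{C_ix:A_ix\in\operatorname{im}B_i\}$. Put

$$\mathbb S=\bigcap_{i\in\mathcal H}\mathbb S_i,\qquad f=\sum_{i\in\mathcal H}f_i,\qquad \mu=\sum_{i\in\mathcal H}\mu_i,\qquad \ell=\sum_{i\in\mathcal H}\ell_i.$$

**Problem 1.** Design a protocol such that, for every $i\in\mathcal H$,

$$\lim_{t\to\infty}y_i(t)=y^*:=\arg\min_{y\in\mathbb S}f(y).$$

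If the unconstrained minimizer lies in $\mathbb S$, as in [1, Assumption 3], then it equals $y^*$. We do not need that assumption.

## III. Distributed Optimization Algorithm With a Prescribed MEI

Agent $i$ keeps an estimate $\hat{\mathcal H}_i$ of the normal set, a set $\mathcal T_i\subseteq\mathcal N_i$ of trusted in-neighbors, and an observer state $z_i\in\mathbb R^q$. Initially $\hat{\mathcal H}_i=\{i\}$, $\mathcal T_i=\emptyset$, and $z_i$ is arbitrary. Section IV updates the two sets.

A packet has an optimization field of $q^2+q+1$ numbers and an audit field of one number.

### A. Optimal Observer

Let $P_i$ be the orthogonal projector onto $\mathbb S_i$. The *payload* of agent $i$ is

$$(g_i,\ell_i,P_i),\qquad g_i=\ell_iz_i-\nabla f_i(z_i). \tag{3}$$

With $\hat h=|\hat{\mathcal H}_i|$, agent $i$ divides the slots, counted from slot $0$, into *frames*. Each frame has $\hat h$ *blocks* of $\hat h$ slots. The $p$th block belongs to the $p$th smallest member of $\hat{\mathcal H}_i$.

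The owner of a block stores and broadcasts its payload in the first slot. Every other agent stores the first payload with positive second component that it receives from $\mathcal T_i$ during the block. It repeats that payload in the next slot, if the block has not ended.

At the end of a frame, an agent that has stored a payload $(g_j,\ell_j,P_j)$ for every block sets

$$z_i\leftarrow \Pi\,\frac{\sum_j g_j}{\sum_j\ell_j}, \tag{4}$$

where $\Pi$ is the orthogonal projector onto $\bigcap_j\operatorname{im}P_j$. Otherwise $z_i$ is unchanged. Stored payloads are discarded after each frame and whenever $\hat{\mathcal H}_i$ changes.

### B. Tracking Controller

Choose $K_i$ such that $A_i+B_iK_i$ is Hurwitz. Every column of $P_i$ lies in $\mathbb S_i$, so there are matrices $M_i,U_i$ with

$$A_iM_i+B_iU_i=0,\qquad C_iM_i=P_i. \tag{5}$$

We use the standard regulator

$$u_i=K_ix_i+(U_i-K_iM_i)z_i. \tag{6}$$

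## IV. Attack Detection and Isolation

### A. $(s,m,a)$-Inseparable Graph

A set of arcs is *$(s,m)$-sparse* if each vertex is the head of at most $s$ of them and the tail of at most $m$. A *cut* is an ordered partition $(\mathcal X,\mathcal Y)$ of the vertices into two nonempty sets.

**Definition 2** (Inseparable graph)**.** A cut $(\mathcal X,\mathcal Y)$ is *thin* if the arcs from $\mathcal Y$ to $\mathcal X$ can be partitioned into an $(s,m)$-sparse set and an $(a,a)$-sparse set. A graph with no thin cut is *$(s,m,a)$-inseparable*.

We omit $(s,m,a)$ when it is clear. A cut with no arcs from $\mathcal Y$ to $\mathcal X$ is thin, so inseparable graphs are strongly connected. For $s=m=a=0$, the two properties coincide.

In undirected graphs, the thin cuts for $(1,1,0)$ are the matching cuts [15], and those for $(d,d,0)$ are the $d$-cuts [16].

**Lemma 3.** Let $\mathcal G$ be undirected. Then $\mathcal G[\mathcal H]$ is inseparable if either

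1. the attack is $r$-local and $\mathcal G$ is $(r+a+\max\{s,m\}+1)$-robust, or
2. $\lambda_2(\mathcal G[\mathcal H])>s+m+2a$.

*Proof:* See Section VIII-A. ∎

### B. Attack Detection and Isolation Mechanism

Fix a sequence $\mathcal S_1,\mathcal S_2,\dots$ of finite nonempty sets of positive integers in which every such set occurs infinitely often. For example, list the nonempty subsets of $\{1,\dots,p\}$ for $p=1,2,\dots$.

Audit $n$ tests the hypothesis $\mathcal H=\mathcal S_n$, using the records and flags of slot $n$. Audits run consecutively from slot $2$, so these data are available. Agents outside $\mathcal S_n$ take no part in audit $n$.

---

**Algorithm 1: Audit $n$ at a normal agent $i\in\mathcal S=\mathcal S_n$**

1. **Report.** Form $\rho_i$ from $R_{ii}(n)$ and one entry $(j,R_{ij}(n),b_{ij})$ for each in-neighbor $j$ that belongs to $\mathcal S$ or is unflagged. The bit $b_{ij}$ is $1$ exactly when $j\in\mathcal F_i(n)$.

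   A report is *well formed* if it has this format, at most one entry per identifier, no entry for its author, and at most $s$ entries for identifiers outside $\mathcal S$.

2. **Exchange.** Keep a table with one cell for each member of $\mathcal S$. Put $\rho_i$ in cell $i$ if it is well formed, and the conflict symbol $\bot$ otherwise. Leave the other cells blank.

   For $|\mathcal S|$ rounds, broadcast the table and merge it, cell by cell, with the tables from all in-neighbors in $\mathcal S$, flagged or not. Blank or ill-formed received cells change nothing. A report fills a blank cell, and equal reports merge to that report. Two different reports, or $\bot$ and anything, merge to $\bot$.

3. **Reconstruct.** Reject if a cell is blank or contains $\bot$. Otherwise form a graph $\Gamma$ on $\mathcal S$. It has the arc $(j,u)$ when report $u$ contains an entry for $j$ whose record equals the sent record in report $j$. Mark the arc if that entry has bit $1$.

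4. **Test.** Accept if and only if all of the following hold:
   - **(T1)** The marked arcs are $(a,a)$-sparse.
   - **(T2)** For each $j\notin\mathcal S$ and each $R$, at most $m$ reports contain $(j,R,0)$.
   - **(T3)** $\Gamma$ is inseparable.

5. **Isolate.** On acceptance, set $\hat{\mathcal H}_i\leftarrow\mathcal S$ and $\mathcal T_i\leftarrow\mathcal N_i\cap\mathcal S$. On rejection, change nothing.

---

A table contains at most $|\mathcal S|(|\mathcal S|+s)$ records of $n+1$ packets each. It can therefore be padded to a length known to all agents and sent through the audit field, one number per slot. Thus all agents follow the same schedule, and attackers cannot delay it.

**Remark 1.** The audit must reject candidates that omit normal agents and candidates that include attackers. Accepting the first kind would force a thin cut in the true normal subgraph. Once that is excluded, the second kind forces a thin cut in the reconstructed graph, whatever the attackers claim about their own links.

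## V. Convergence Analysis

### A. Convergence of the Optimal Observer

**Lemma 4.** Suppose the run is exposed and $\mathcal G[\mathcal H]$ is inseparable. For $n\ge k_0$, an agent $i\in\mathcal H\cap\mathcal S_n$ accepts in audit $n$ if and only if $\mathcal S_n=\mathcal H$.

*Proof:* Write $\mathcal S=\mathcal S_n$. All flags and records refer to slot $n$.

Suppose $\mathcal S=\mathcal H$. By (E1), all reports are well formed. Only tables of normal agents are merged, so no false report or conflict arises. By strong connectivity, every table is complete after $|\mathcal S|$ rounds. Equation (1) gives $\Gamma=\mathcal G[\mathcal H]$. Now (T1) follows from (E3), (T2) from (E2), and (T3) from the hypothesis. Hence $i$ accepts.

Conversely, suppose $i$ accepts. Let $\mathcal X$ be the set of vertices with a directed path to $i$ in $\mathcal G[\mathcal H\cap\mathcal S]$, including $i$ itself.

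*Step 1: Agent $i$ holds the true report of every $u\in\mathcal X$.* Take a path from $u$ to $i$ in $\mathcal G[\mathcal H\cap\mathcal S]$ with fewer than $|\mathcal S|$ arcs. At agent $u$, cell $u$ initially contains $\rho_u$ or $\bot$. Merging preserves this property and passes it one arc along the path in each round.

Since $i$ accepts, its cell $u$ does not contain $\bot$. It therefore contains $\rho_u$, and $\rho_u$ is well formed.

*Step 2: $\mathcal X=\mathcal H$.* Suppose $\mathcal Y=\mathcal H\setminus\mathcal X$ is nonempty. Consider the arcs $(j,u)$ of $\mathcal G$ with $j\in\mathcal Y$ and $u\in\mathcal X$. Each has $j\notin\mathcal S$, since otherwise $j$ would belong to $\mathcal X$.

The arcs on which $u$ flags $j$ are $(a,a)$-sparse by (E3). By (1), each remaining arc appears in $\rho_u$ as $(j,R_{jj}(n),0)$. Since $\rho_u$ is well formed, each head $u$ has at most $s$ such arcs. By Step 1 and (T2), each tail $j$ has at most $m$.

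Thus $(\mathcal X,\mathcal Y)$ is a thin cut of $\mathcal G[\mathcal H]$, a contradiction. Consequently $\mathcal H\subseteq\mathcal S$, and $i$ holds the true report of every normal agent.

*Step 3: $\mathcal S=\mathcal H$.* Suppose $\mathcal S\setminus\mathcal H$ is nonempty. Consider the arcs $(j,u)$ of $\Gamma$ with $j\in\mathcal S\setminus\mathcal H$ and $u\in\mathcal H$. Since report $u$ is true, $j$ is an actual Byzantine in-neighbor of $u$.

The marked arcs are $(a,a)$-sparse by (T1). Each head $u$ has at most $s$ unmarked arcs by (E1). For a fixed tail $j$, the heads of its unmarked arcs leave $j$ unflagged, and all hold the record stated in cell $j$ of $i$'s table. By (E2), there are at most $m$ of them.

Thus $(\mathcal H,\mathcal S\setminus\mathcal H)$ is a thin cut of $\Gamma$, contradicting (T3). ∎

**Theorem 1.** Suppose Assumption 2 holds, the run is $(s,m,a)$-exposed, and $\mathcal G[\mathcal H]$ is $(s,m,a)$-inseparable. For every $\tau>0$, the observer (3)–(4) with Algorithm 1 has the following properties.

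1. From some finite slot $k_1$ on, $\hat{\mathcal H}_i=\mathcal H$ and $\mathcal T_i=\mathcal N_i\cap\mathcal H$ for all $i\in\mathcal H$.
2. For some constant $c$ depending on the run, all $i\in\mathcal H$, and all $t\ge0$,
$$\|z_i(t)-y^*\|\le c\,e^{-\gamma t},\qquad \gamma=\frac{\mu}{\ell h^2\tau}. \tag{7}$$
3. Successive transmissions of a normal agent are at least $\tau$ apart.

*Proof:* There is an $n\ge k_0$ with $\mathcal S_n=\mathcal H$. By Lemma 4, every normal agent accepts in that audit and never accepts a different set afterwards. This proves 1). Property 3) holds by construction.

Consider a frame beginning at or after $k_1$. All normal agents use the same blocks and take payloads only from normal agents. The only payload they relay in a block is therefore that of its owner. By strong connectivity, it reaches all of them within the block.

Hence all normal agents compute the same value in (4). From the end of the first such frame they share a state $z$, and every later frame performs

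$$z^+=\Pi_{\mathbb S}\bigl(z-\nabla f(z)/\ell\bigr),$$

where $\Pi_{\mathbb S}$ is the orthogonal projector onto $\mathbb S$. Since $y^*\in\mathbb S$ and $\nabla f(y^*)\perp\mathbb S$, the point $y^*$ is fixed by this map. Lemma 1 gives

$$\|z^+-y^*\|\le(1-\mu/\ell)\|z-y^*\|\le e^{-\mu/\ell}\|z-y^*\|.$$

A frame lasts $h^2\tau$. Before the first shared state there are only finitely many updates, each with a finite result. Absorbing them into $c$ proves (7). ∎

### B. Convergence of Output Trajectory Tracking

Choose $\alpha>0$ such that all eigenvalues of $A_i+B_iK_i$, $i\in\mathcal H$, have real part at most $-\alpha$.

**Theorem 2.** Under Assumption 1 and the hypotheses of Theorem 1, controller (6) solves Problem 1. All normal plant states and inputs are bounded, and

$$\|y_i(t)-y^*\|=O(e^{-\omega t})\qquad\text{for every }0<\omega<\min\{\alpha,\gamma\}.$$

*Proof:* Put $\tilde x_i=x_i-M_iy^*$. Equations (2), (5), and (6) give

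$$\dot{\tilde x}_i=(A_i+B_iK_i)\tilde x_i+B_i(U_i-K_iM_i)(z_i-y^*).$$

Variation of constants and (7) yield $\|\tilde x_i(t)\|=O(e^{-\omega t})$. Since $P_iy^*=y^*$, we have $y_i-y^*=C_i\tilde x_i$. Boundedness of $u_i$ follows from (6). ∎

### C. Necessity of the Graph Condition

In this subsection, a protocol may know $\mathcal G$, use randomness, and send different messages of any length to different neighbors. For a randomized protocol, failure means failure with probability at least $1/2$. We use the indistinguishability method of Fischer, Lynch, and Merritt [17].

**Lemma 5.** Let $\mathcal H,\mathcal H'\subseteq\mathcal V$, and let $\mathcal X\subseteq\mathcal H\cap\mathcal H'$ be nonempty with $\mathcal X\ne\mathcal H$. Suppose no agent of $\mathcal X$ has an in-neighbor in $(\mathcal H\cap\mathcal H')\setminus\mathcal X$. Fix constant flags for two runs with normal sets $\mathcal H$ and $\mathcal H'$, identical at the agents of $\mathcal X$.

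Then, for scalar integrators and suitable quadratic costs, every protocol can be made to fail in one of the two runs. The attackers' messages to agents outside $\mathcal X$ may be chosen freely.

*Proof:* In the first run, give cost $y^2$ to $\mathcal X$ and cost $(y-1)^2$ to $\mathcal H\setminus\mathcal X$. In the second, give cost $y^2$ to every normal agent. The optima are $|\mathcal H\setminus\mathcal X|/|\mathcal H|>0$ and $0$.

Construct the runs together, giving the agents of $\mathcal X$ the same initial states and random choices in both. An in-neighbor $j\notin\mathcal X$ of $\mathcal X$ is Byzantine in at least one run. If it is Byzantine in both, it sends nothing to $\mathcal X$. Otherwise, in the run where it is Byzantine, it sends to $\mathcal X$ what it sends in the other run. The attackers can compute these messages by simulating the other run.

By induction on the slots, the agents of $\mathcal X$ have identical histories and outputs in both runs. Those outputs cannot converge to both optima. ∎

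**Theorem 3.** Suppose a graph $\Gamma_0$ is not $(s,m,a)$-inseparable. Then there is a network $\mathcal G$ on which every protocol fails in some $(s,m,a)$-exposed run whose normal subgraph is isomorphic to $\Gamma_0$. This holds with $k_0=0$, scalar integrators, and quadratic costs. If $\Gamma_0$ is undirected, so is $\mathcal G$.

*Proof:* Let $(\mathcal X,\mathcal Y)$ be a thin cut. Partition its arcs into an $(s,m)$-sparse set $\mathcal E_1$ and an $(a,a)$-sparse set $\mathcal E_2$.

Form $\mathcal G$ by adding a disjoint copy $\mathcal Y'$ of $\mathcal Y$, with the same internal arcs and the same arcs to and from $\mathcal X$. Take

$$\mathcal H=\mathcal X\cup\mathcal Y,\qquad \mathcal H'=\mathcal X\cup\mathcal Y'.$$

Both induce copies of $\Gamma_0$. In both runs, for each $(j,u)\in\mathcal E_2$, let $u$ flag $j$ and its copy. There are no other flags.

In either run, the unflagged arcs from attackers to normal agents form a copy of $\mathcal E_1$. Hence (E1) and (E2) hold whatever the attackers send. The false alarms form a copy of $\mathcal E_2$, so (E3) holds. Apply Lemma 5. ∎

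Theorems 1–3 together give the necessary and sufficient condition. The next corollaries express it in the terms of [1].

**Corollary 1.** Suppose Assumptions 1 and 2 hold, $\mathcal G$ is undirected, the attack is $r$-local, and the run is $(s,m,a)$-exposed. The protocol solves Problem 1 exponentially if $\mathcal G$ is

$$\bigl(r+a+\max\{s,m\}+1\bigr)\text{-robust}.$$

If $r\ge1$, $s+a\le r$, and either $1\le m\le s$ or $s=m=0$, then no smaller robustness suffices for any protocol, even with only $r$ attackers in total.

**Corollary 2** (No local detector)**.** Suppose Assumptions 1 and 2 hold, $\mathcal G$ is undirected, the attack is $r$-local, and no flags are raised. Let $1\le m\le r$, and suppose no attacker delivers the same infinite packet stream to more than $m$ normal neighbors.

If $\mathcal G$ is $(2r+1)$-robust, the protocol with parameters $(r,m,0)$ solves Problem 1 exponentially. Robustness $2r$ does not suffice for any protocol, even when $m=1$.

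*Proof of both corollaries:* See Section VIII-B. ∎

**Remark 2.** With $s=m=a=0$, Corollary 1 gives the output convergence of [1] under the same graph and detection hypotheses, now with an exponential rate and an arbitrary MEI. Each additional unit of robustness allows both $s$ and $m$ to increase by one.

Corollary 2 covers attackers whose deviations differ from receiver to receiver, as in the simulation of [1]. Their deviations may be arbitrarily small and may stay below every detection threshold.

**Remark 3.** Some restriction such as (E2) is unavoidable. An unflagged attacker $j$ that runs the protocol with a false cost cannot be distinguished from a normal agent. This is Lemma 5 with $\mathcal X=\mathcal H'=\mathcal H\setminus\{j\}$.

### D. Time Needed for Isolation

Algorithm 1 may examine exponentially many candidates before reaching $\mathcal H$. When neighborhoods overlap sufficiently, a local vote in the spirit of [8] can replace it. The stages below run consecutively from slot $2$ through the audit field.

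---

**Algorithm 2: Stage $n$ at a normal agent $i$**

1. Broadcast the list of pairs $(j,R_{ij}(n))$ for $j\in\mathcal N_i\setminus\mathcal F_i(n)$.
2. Say that $u$ *confirms* $j\in\mathcal N_i$ if $u=j$ or the list of $u$ contains $(j,R_{ij}(n))$. Let $\mathcal T_i$ consist of the in-neighbors confirmed by at least $s+m+1$ members of $\{i\}\cup(\mathcal N_i\setminus\mathcal F_i(n))$.
3. Start with the set $\{i\}$. For $n$ rounds, broadcast the current set and add the sets received from $\mathcal T_i$. Assign the result to $\hat{\mathcal H}_i$.

Transmitted lists and sets are padded to $n$ items. Longer ones are not sent.

---

Call an arc $(j,i)$ of $\mathcal G[\mathcal H]$ *supported* if at least $s+m+2a-1$ normal agents $u$ satisfy $(j,u),(u,i)\in\mathcal E$.

**Theorem 4.** Suppose Assumptions 1 and 2 hold, the run is exposed, and the supported arcs form a strongly connected spanning subgraph of $\mathcal G[\mathcal H]$. With Algorithm 2, every normal agent has $\hat{\mathcal H}_i=\mathcal H$ and $\mathcal T_i\subseteq\mathcal H$ from a slot

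$$k_1=O\bigl(q^2(k_0+N)^3\bigr)$$

onward. Algorithm 2 uses polynomially many operations up to that slot. Estimate (7) and the conclusions of Theorem 2 hold.

*Proof:* Consider a stage $n\ge\max\{k_0,N\}$, in which all lists of normal agents are sent. An attacker is confirmed to $i$ by at most $s$ Byzantine voters, by (E1), and by at most $m$ normal voters, by (E2). Thus $\mathcal T_i\subseteq\mathcal H$.

For a supported arc $(j,i)$, take $i$, $j$, and the intermediate normal agents. These are at least $s+m+2a+1$ agents. By (E3), at most $a$ of them are flagged by $i$, and at most $a$ flag $j$. All the others are voters that confirm $j$, by (1). Hence $j\in\mathcal T_i$.

Step 3 therefore spreads exactly the identifiers in $\mathcal H$. Stage $n$ takes $O(q^2n^2)$ slots and polynomially many comparisons, which gives the stated bounds.

The convergence proofs use only that $\hat{\mathcal H}_i=\mathcal H$, that $\mathcal T_i\subseteq\mathcal H$, and that a fixed strongly connected spanning subgraph remains trusted. They apply unchanged. ∎

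For $s=m=a=0$, every arc is supported, so Theorem 4 covers the hypotheses of [1]. The next result shows that polynomial time cannot be expected on all inseparable graphs.

**Theorem 5.** Let $(s,m,a)=(1,1,0)$. Consider undirected networks on $\{1,\dots,N\}$, with no flags, scalar integrators, and costs $(y-c_i)^2$, $c_i\in\{0,1\}$.

Suppose a deterministic protocol, which may know $\mathcal G$, has the following property. In every exposed run with $k_0=0$ and inseparable $\mathcal G[\mathcal H]$, each normal agent returns $y^*$ to within $1/(2N^2)$, using a number of slots and bit operations polynomial in $N$. Then $\mathrm{NP}=\mathrm{RP}$.

*Proof:* See Section VIII-C. ∎

## VI. Illustrative Example

Take the six normal robots $3,\dots,8$ of [1]. Their costs are $\|y-p_i\|^2$, where the points $p_i$ are

$$(1.5,-1),\ (-0.5,0.5),\ (0.5,-1),\ (1,1),\ (-1,1.5),\ (0.5,0.5).$$

Here $\mathbb S_i=\mathbb R^2$ and $y^*=(1/3,1/4)$.

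Connect the robots by the complete bipartite graph with parts $\{3,4,5\}$ and $\{6,7,8\}$. Join attacker $1$ to the first part and attacker $2$ to the second. Suppose no flag is ever raised, and each attacker sends pairwise different streams to its three neighbors. The run is $(1,1,0)$-exposed.

The normal subgraph has $\lambda_2=3>2$, so Lemma 3 and Theorems 1 and 2 apply, although no two adjacent robots have a common neighbor. With $\ell_i=2$, equation (3) gives $g_i=2p_i$. Every observer therefore equals $y^*$ after the first full frame of $36$ slots following identification.

Now connect the robots as two triangles joined by a perfect matching. This graph is also $3$-regular and $3$-vertex-connected, but the matching is a thin cut. Theorem 3 gives a network with three attackers on which no protocol can guarantee the optimum. Thus degree and connectivity do not determine solvability.

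## VII. Conclusion

For synchronous HMASs satisfying Assumptions 1 and 2, exact optimization under detection errors bounded by $(s,m,a)$ can be guaranteed precisely on $(s,m,a)$-inseparable normal subgraphs. On these graphs, complete isolation of the attackers follows from the protocol and need not be assumed of the detectors. The general protocol uses growing memory and may need exponential identification time. Bounded memory, noisy links, and asynchronous clocks are not treated here.

## VIII. Appendix

### A. Proof of Lemma 3

Suppose $(\mathcal X,\mathcal Y)$ is a thin cut of $\mathcal G[\mathcal H]$. Each vertex of $\mathcal X$ has at most $s+a$ neighbors in $\mathcal Y$, and each vertex of $\mathcal Y$ has at most $m+a$ neighbors in $\mathcal X$.

In case 1), each of these vertices has at most $r$ further neighbors in $\mathcal B$. Neither set then contains a vertex with $r+a+\max\{s,m\}+1$ outside neighbors in $\mathcal G$, contradicting robustness.

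In case 2), let $e$ be the number of crossing edges. The Rayleigh inequality for the centered indicator of $\mathcal X$ gives

$$\lambda_2\frac{|\mathcal X||\mathcal Y|}{h}\le e\le\min\{(s+a)|\mathcal X|,\ (m+a)|\mathcal Y|\}.$$

Thus $\lambda_2|\mathcal Y|/h\le s+a$ and $\lambda_2|\mathcal X|/h\le m+a$. Adding gives $\lambda_2\le s+m+2a$, a contradiction. ∎

### B. Proof of Corollaries 1 and 2

*Sufficiency.* For Corollary 1, combine Lemma 3 and Theorem 2.

For Corollary 2, conditions (E1) and (E3) hold with $s=r$ and $a=0$. There are finitely many pairs of links, and any two different streams differ at a finite slot. Hence (E2) holds from some slot on, and Corollary 1 applies.

*Sharpness in Corollary 1.* Put $\kappa=r+s+a$. Take a clique on $2\kappa$ vertices and add a vertex $v$ adjacent to $\kappa$ of them.

This graph is $\kappa$-robust. Indeed, consider two disjoint nonempty vertex sets. If one is $\{v\}$, then $v$ has $\kappa$ outside neighbors. Otherwise both meet the clique. One contains at most $\kappa$ clique vertices, and each of those has at least $\kappa$ outside neighbors.

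Partition $\mathcal N_v$ into $\mathcal W_0,\mathcal W_1,\mathcal W_2$, of sizes $r-s-a$, $s+a$, and $s+a$. Consider the two Byzantine sets

$$\mathcal B=\mathcal W_0\cup\mathcal W_1,\qquad \mathcal B'=\mathcal W_0\cup\mathcal W_2,$$

each of size $r$. In both runs, $v$ flags $\mathcal W_0$ and a fixed set of $a$ members of each of $\mathcal W_1$ and $\mathcal W_2$. Every other normal agent flags exactly its Byzantine neighbors.

Agent $v$ misses $s$ attackers and raises $a$ false alarms, and no other agent errs. Since $m\ge1$ whenever $s\ge1$, both runs are exposed. Lemma 5 applies with $\mathcal X=\{v\}$.

*Sharpness in Corollary 2.* Use the same construction with $s=r$ and $a=0$, and remove all flags. In slot $0$, let each attacker send to its normal neighbors other than $v$ packets that differ from one another and from its packet to $v$. Lemma 5 permits this choice. Both runs then satisfy the hypothesis with $m=1$, and one of them fails. ∎

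### C. Proof of Theorem 5

*Step 1: Encoding constraints by cuts.* For Boolean variables, write $[x;y,z]$ for the constraint "$x=y$ or $x=z$". The variable $x$ is distinct from $y$ and $z$, which may coincide. Complementing all variables preserves every such constraint.

Given a system of constraints, build a graph with one clique for each variable. Each clique has three vertices, plus one vertex for each occurrence of its variable. For each constraint $[x;y,z]$, join the vertex for that occurrence of $x$ to the vertices for the occurrences of $y$ and $z$.

For parameters $(1,1,0)$, a cut is thin exactly when every vertex has at most one neighbor across it. Such a cut cannot split a clique of size at least three. Therefore, for any set $W$ of variables, the thin cuts of the subgraph induced by their cliques correspond exactly to the nonconstant assignments on $W$ that satisfy all constraints contained in $W$.

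*Step 2: Encoding a formula.* Let $\psi$ have at most one satisfying assignment. Write it as a circuit of NAND gates with output wire $o$. Introduce variables $T,Z$ and two *literals* $w,\bar w$ for each wire. Impose

- $[T;w,\bar w]$ and $[Z;w,\bar w]$ for each wire $w$;
- $[\xi;T,Z]$ for each literal $\xi$;
- $[T;g,u]$, $[T;g,v]$, and $[\bar g;u,v]$ for each gate $g=\operatorname{NAND}(u,v)$;
- $[T;o,o]$.

Normalize $T=1$. If $Z=1$, the second family forces every variable to equal $1$. If $Z=0$, the first family makes $\bar w$ the negation of $w$, and the second is vacuous. The third is then equivalent to correct evaluation of every gate, and the last says $o=1$.

For each literal $\xi$, make a copy $Q_\xi$ of this system and add the constraint $[T;\bar\xi,\bar\xi]$ to it. The copies share only $T$. Denote the copy of $Z$ in $Q_\xi$ by $Z_\xi$.

With $T=1$, the solutions of $Q_\xi$ are the all-one assignment and the satisfying evaluations of $\psi$ in which $\xi$ is false, the latter with $Z_\xi=0$.

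Finally, for all literals $\xi,\eta$, add the *link*

$$[\xi^{(\eta)};T,Z_\xi],$$

where $\xi^{(\eta)}$ is the copy of $\xi$ in $Q_\eta$. With $T=1$, the links say that $Z_\xi=1$ forces every copy of $\xi$ to equal $1$. Let $\mathcal G$ be the graph of the whole system. Its size $N$ is polynomial in that of $\psi$.

*Step 3: The two cases.* If $\psi$ is unsatisfiable, every $Q_\xi$ forces all its variables to equal $T$. Hence $\mathcal G$ is inseparable.

Suppose instead that $\psi$ has a unique satisfying evaluation $\sigma$. Set $T=1$. If $\xi$ is true under $\sigma$, give $Q_\xi$ the all-one assignment. If $\xi$ is false, give $Q_\xi$ the evaluation $\sigma$, with $Z_\xi=0$.

Every copy of a true literal then equals $1$, so the links hold. This is a nonconstant solution. Let $W$ be its set of variables equal to $1$, and let $\mathcal X$ be the union of their cliques. Then $(\mathcal X,\mathcal V\setminus\mathcal X)$ is thin.

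Moreover, $\mathcal G[\mathcal X]$ is inseparable. To see this, take any solution with $T=1$ of the constraints contained in $W$. For each true literal $\xi$, the entire system $Q_\xi$ is contained in $W$. By uniqueness of $\sigma$, all its variables must equal $1$, including $Z_\xi$. Every remaining variable of $W$ is a copy of a true literal, so its link forces it to equal $1$. The solution is therefore constant.

*Step 4: Simulation.* Choose a vertex $v$ in the clique of $T$. Set $c_v=1$ and all other $c_i=0$. Simulate the proposed protocol at every vertex, silencing any agent that exceeds the polynomial resource bound.

If $\psi$ is unsatisfiable, this is an admissible run with $\mathcal H=\mathcal V$ and $y^*=1/N$.

If $\psi$ is uniquely satisfiable, it is an admissible run with $\mathcal H=\mathcal X$. Indeed, the thin cut gives (E1) and (E2) regardless of the other agents' messages, and (E3) is trivial. In this case $y^*=1/|\mathcal X|\ge1/(N-1)$.

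The two values differ by more than $1/N^2$, so the answer of agent $v$ distinguishes the cases in polynomial time. Lemma 2 gives $\mathrm{NP}=\mathrm{RP}$. ∎
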